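# Global Convergence of Decomposition Methods for Support Vector Machines Without Mercer's Condition: Sharp Iteration Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Decomposition methods train a support vector machine (SVM) by optimizing a few dual variables at a time. Takahashi and Nishi proved that, for Mercer kernels, such a method terminates if every working set contains a $(\tau,\epsilon)$-violating pair. We determine the worst-case number of iterations under this selection condition, with and without Mercer's condition. Nonconvex subproblems are made convex by the usual proximal term. We prove the bound $O(1/\min\{\tau,\epsilon\})$ for working sets of any size. It holds for every Mercer kernel, and for every real analytic kernel, such as the sigmoid kernel, on almost every training set. For arbitrary symmetric kernels the worst-case order is larger by the factor $1/\tau$. Both orders are attained on fixed problems with working sets of at most three variables. The proof rests on a length inequality for indefinite quadratic functions that is valid for every order of updates.**

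***Index Terms*—Support vector machines, decomposition method, indefinite kernel, global convergence, iteration complexity**

## I. Introduction

Training a support vector machine (SVM) on $l$ samples requires the solution of a quadratic programming (QP) problem with a dense $l\times l$ matrix. Decomposition methods, such as sequential minimal optimization (SMO) [1] and SVM$^{\rm light}$ [2], avoid storing this matrix by optimizing a *working set* of at most $q$ variables in each iteration. Working sets are often chosen heuristically, and the methods are also run with kernels that are not positive semi-definite [3]. One therefore wants guarantees that depend on neither the selection rule nor convexity.

For Mercer kernels and $q=2$, termination with an arbitrary violating pair was shown in [4], [5]. Takahashi and Nishi [6] treated every $q$. They relaxed the optimality condition by a tolerance $\tau$ on the gradient and a tolerance $\epsilon$ on the bounds, and proved termination whenever each working set contains a pair that violates the relaxed condition. Their proof gives no iteration count. Writing
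$$\omega=\min\{\tau,\epsilon\},$$
one obtains the count $O(1/(\tau\omega))$ from a standard sufficient decrease argument (compare [7, Appendix]). Stronger estimates are known for rules that select a provably good working set [8]–[10], but they do not apply to arbitrary violating pairs.

For indefinite kernels, Lin and Lin [3] and Chen *et al.* [11] modified the SMO subproblem and proved convergence results under greedy selection. Palagi and Sciandrone [12] used a proximal term for general $q$. In nonconvex block descent, convergence of the whole sequence is known when each block is visited within a bounded period [13], and almost surely under certain random rules [14]. Powell [15] showed that coordinate descent can instead circle forever. For arbitrary orders, the closest results known to us are those of Güntürk and Thao [16] and Bauschke and Tung [17], who proved that sequences of projections onto subspaces and polyhedral cones have finite length. In their setting the distance to a common fixed point never increases. This tool is not available for an indefinite QP problem.

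In this paper we keep the selection condition of [6] and prove the following.

1. The number of iterations is $O(1/\omega)$ whenever the kernel matrix is *regular*. This class contains all Mercer kernel matrices and, for every analytic kernel, the matrices of almost all training sets. Ties in the subproblems may be broken arbitrarily.
2. For regular matrices, if ties are broken in favor of the nearest solution, the iterates have bounded total length and converge for *every* sequence of working sets.
3. For every $q\ge3$, the order $1/\omega$ is optimal even for positive definite kernels. Without regularity the optimal order is $1/(\tau\omega)$.

The constants depend on the QP problem and on a bound for the proximal parameter, but not on $\tau$, $\epsilon$, $q$ or the working sets.

The central step is a length inequality for descent sequences interrupted by arbitrary jumps. It combines an induction over subspaces, in the spirit of [16], with the square root telescoping familiar from Łojasiewicz-type proofs [13]. Allowing jumps lets us remove the steep directions from each iteration and apply the induction hypothesis to the remaining ones.

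Section II collects preliminaries and Section III describes the algorithm. Section IV proves the upper and lower bounds, Section V applies them to existing methods, and Section VI concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. We need the following error bound.

*Lemma 1 (Hoffman [18]):* For any matrices $A,A'$ there is a constant $c$ with the following property. Whenever $\Gamma=\{y\mid Ay\le b,\ A'y=b'\}$ is nonempty, every $x$ satisfies
$$\operatorname{dist}(x,\Gamma)\le c\,(\|(Ax-b)_+\|+\|A'x-b'\|).$$

Let $L=\{1,\dots,l\}$ with $l\ge 2$. For $i\ne j$, let $e_{ij}\in\mathbb R^l$ have $+1$ in position $i$, $-1$ in position $j$ and zeros elsewhere. Let $E$ be the set of these vectors. It spans $H=\{v\mid\sum_iv_i=0\}$.

The span of a subset of $E$ is called an *exchange subspace*. If the subset is viewed as an undirected graph on $L$, then $e_{ij}$ lies in its span exactly when $i$ and $j$ are joined by a path. An example is $H_B=\{v\in H\mid v_i=0\ \forall i\notin B\}$ for $B\subseteq L$.

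For a symmetric $l\times l$ matrix $K$, define a seminorm and its null space by
$$|v|_K=\max_{e\in E}|e^TKv|,\qquad Z=\{v\in H\mid |v|_K=0\}.$$
Thus $v\in H$ belongs to $Z$ exactly when $u^TKv=0$ for all $u\in H$.

*Definition 1:* The matrix $K$ is *regular* if, for every exchange subspace $V$, each $v\in V$ that satisfies $u^TKv=0$ for all $u\in V$ belongs to $Z$.

This condition concerns only ranks. It places no restriction on the signs of the eigenvalues.

## III. Decomposition Method

### A. SVM Dual Problem

Let $(p_i,d_i)$, $i\in L$, be training samples with $d_i\in\{1,-1\}$. Let $K=[K(p_i,p_j)]$ be the matrix of a symmetric kernel, and let $C>0$. We replace the usual dual variables $\alpha_i$ by $x_i=d_i\alpha_i$.

*Problem 1:* Minimize $W(x)=\frac12x^TKx-d^Tx$ over
$$S=\{x\in H\mid \underline x_i\le x_i\le\overline x_i\ \ \forall i\in L\},$$
where $[\underline x_i,\overline x_i]$ is $[0,C]$ if $d_i=1$ and $[-C,0]$ if $d_i=-1$.

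We write $F(x)=Kx-d$ for the gradient and put $\Delta=\max_SW-\min_SW$.

### B. Optimality Conditions

A point $x\in S$ is a Karush-Kuhn-Tucker (KKT) point if $F_i(x)\ge F_j(x)$ whenever $x_i<\overline x_i$ and $x_j>\underline x_j$. Let $\tau>0$ and $0<\epsilon<C/2$. Following [6], we call $(i,j)$ a *$(\tau,\epsilon)$-violating pair* at $x$ if
$$x_i\le\overline x_i-\epsilon,\qquad x_j\ge\underline x_j+\epsilon,\qquad F_i(x)\le F_j(x)-\tau. \tag{1}$$
A point with no such pair is *$(\tau,\epsilon)$-optimal*. For indefinite $K$ this is an approximate KKT condition and does not imply approximate global optimality.

### C. Algorithm

*Algorithm 1:* Given $x(0)\in S$, $q\ge2$ and $\bar\rho\ge0$, repeat the following for $k=0,1,\dots$

1. Stop if $x(k)$ is $(\tau,\epsilon)$-optimal.
2. Choose $B(k)\subseteq L$ with $|B(k)|\le q$, and $\rho_k\in[0,\bar\rho]$ such that $K+\rho_kI$ is positive semi-definite on $H_{B(k)}$.
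3. Let $x(k+1)$ be any minimizer of $W(y)+\frac{\rho_k}2\|y-x(k)\|^2$ over $S\cap(x(k)+H_{B(k)})$.

For a Mercer kernel, the choice $\bar\rho=0$, $x(0)=0$ gives exactly the algorithm of [6]. For any kernel, every working set is admissible once $\bar\rho\ge\|K\|$.

A *run* is a finite or infinite sequence generated by Steps 2 and 3, with or without the stopping test. Iteration $k$ is *active* if $B(k)$ contains a $(\tau,\epsilon)$-violating pair at $x(k)$. We put
$$D_k=W(x(k))-W(x(k+1))\ge0,\qquad \mu=2(\|K\|+\bar\rho)+1.$$
Every solution $y$ of the subproblem in Step 3 satisfies
$$e_{ij}^T\big(F(y)+\rho_k(y-x(k))\big)\ge0\quad\text{if } i,j\in B(k),\ i\ne j,\ y_i<\overline x_i,\ y_j>\underline x_j. \tag{2}$$

## IV. Global Convergence Analysis

### A. Regularity of Kernel Matrices

*Proposition 1:*

1. If $K$ is positive semi-definite on $H$, then $K$ is regular.
2. Let $X\subseteq\mathbb R^n$ be open and connected, and let $K(\cdot,\cdot)$ be symmetric and real analytic on $X\times X$. Then the kernel matrix is regular for Lebesgue almost every $(p_1,\dots,p_l)\in X^l$.

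*Proof:* A vector $v$ as in Definition 1 has $v^TKv=0$, so part 1 follows from the Cauchy-Schwarz inequality.

For part 2, consider the finite formal sums $\sum c_i[p_i]$ of points of $X$ with $\sum c_i=0$. Give this space the bilinear form induced by $\langle[p],[p']\rangle=K(p,p')$, and let $\nu\le\infty$ be its rank.

Fix an exchange subspace $V$ and choose a root in each component of its graph. The vectors $e_{io}$, where $o$ is the root of the component of $i\ne o$, form a basis $v_1,\dots,v_m$ of $V$. We list them component by component. Let
$$T_k=\det[v_s^TKv_t]_{s,t\le k},\qquad T_0=1.$$
Each $T_k$ is an analytic function of the patterns, so it is either identically zero or nonzero almost everywhere.

Suppose that $k$ is the least index with $T_k\equiv0$. We show that $\nu=k-1$. Fix patterns at which $T_0,\dots,T_{k-1}$ are nonzero. For $s<k$, let $\langle\cdot,\cdot\rangle_s$ be the Schur complement of the form with respect to the formal sums corresponding to $v_1,\dots,v_s$. Its rank is $\nu-s$.

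If $v_k$ is the first vector of its component, its two patterns do not occur in $v_1,\dots,v_{k-1}$ and can be varied freely. Hence $\langle[p]-[p'],[p]-[p']\rangle_{k-1}=0$ for all $p,p'$. By polarization this form vanishes, so $\nu=k-1$.

Otherwise $v_{k-1}=e_{io}$ and $v_k=e_{jo}$, and $p_i,p_j$ do not occur in $v_1,\dots,v_{k-2}$. The analytic function
$$R(p,p')=\langle[p]-[p_o],[p']-[p_o]\rangle_{k-2}$$
then satisfies $R(p,p')^2=R(p,p)R(p',p')$ identically, and $R(p_i,p_i)\ne0$. The functions $R(p,p')R(p_i,p_i)$ and $R(p,p_i)R(p_i,p')$ therefore have equal squares, and they take the same positive value at $(p_i,p_i)$. They agree near that point, and hence everywhere. So $R$ has rank one, and again $\nu=k-1$.

It follows that $T_{\min\{m,\nu\}}\ne0$ almost everywhere. Consider patterns where this holds. If $m\le\nu$, the form $u^TKv$ is nondegenerate on $V$. If $m>\nu$, then $H=\operatorname{span}\{v_1,\dots,v_\nu\}\oplus Z$, because the form has rank at most $\nu$ on $H$. In both cases $V$ satisfies the condition of Definition 1. There are only finitely many $V$. ■

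### B. Convergence Proof

We first isolate a property of an iteration that survives when some of its directions are deleted. For $y\in H$ and nonnegative weights $t=(t_e)_{e\in E}$, define the *displacement* and the *energy* by
$$r(t)=\sum_et_ee,\qquad \mathcal E(y,t)=\sum_et_e|e^TF(y)|+|r(t)|_K^2 .$$
A *part* of $t$ is obtained by replacing some, possibly none, of its entries by zero.

*Definition 2:* Let $\sigma>0$. The pair $(y,t)$ is a *$\sigma$-move* from $y-r(t)$ to $y$ if every part $t'$ of $t$ satisfies
$$W(y-r(t'))-W(y)\ge\sigma\,\mathcal E(y,t').$$

If $(y,t)$ is a $\sigma$-move, then so is $(y,t')$ for every part $t'$.

*Lemma 2:* If $K$ is regular, there is $\sigma>0$, depending only on $K$, such that every iteration of every run is a $\sigma$-move.

*Proof:* Write $y=x(k+1)$, $r=y-x(k)$, $B=B(k)$ and $\rho=\rho_k$. By matching the positive entries of $r$ with the negative ones, write $r=r(t)$ with $t$ supported on vectors $e_{ij}$ for which $r_i>0>r_j$. This is the usual conformal decomposition [19]. Any two of these vectors have a nonnegative inner product. For each of them, (2) applied to $(j,i)$ gives
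$$-e_{ij}^TF(y)\ge\rho\,e_{ij}^Tr\ge0 .$$
Hence, for a part $t'$ with $r'=r(t')$,
$$a:=\sum_et'_e|e^TF(y)|=-r'^TF(y)\ge\rho\,r'^Tr\ge\rho\|r'\|^2,$$
and
$$W(y-r')-W(y)=a+\tfrac12r'^TKr'. \tag{3}$$

Suppose that $K$ is positive semi-definite on $H_B$. By regularity, every $v\in H_B$ with $v^TKv=0$ lies in $Z$. So $v^TKv\ge c_B|v|_K^2$ on $H_B$ for some $c_B>0$, and (3) is at least $a+\frac12c_B|r'|_K^2$.

Otherwise let $-c_B<0$ be the minimum of $v^TKv$ over unit vectors of $H_B$. Then $\rho\ge c_B$ and $r'^TKr'\ge-\rho\|r'\|^2\ge-a$. So (3) is at least $a/2\ge a/4+c_B\|r'\|^2/4$.

Since $|v|_K\le\sqrt2\|K\|\|v\|$ and there are finitely many sets $B$, a common $\sigma$ exists. ■

Fix such a $\sigma$, and let $V$ be an exchange subspace. A *$V$-chain* is a finite sequence of points of $H$ in which each step is designated as one of the following:

- a $\sigma$-move whose weights are supported on $E\cap V$;
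- a *jump*, on which no condition is imposed.

The points need not be feasible. We measure steps in $|\cdot|_K$. Let $\Lambda$ be the total length of all steps, $P$ the total length of the jumps, and $\mathcal E$ the total energy of the moves.

*Lemma 3:* Let $K$ be regular. For every exchange subspace $V$ and every $M>0$ there is a constant $c$ such that all $V$-chains with $\mathcal E\le M$ satisfy
$$\Lambda\le c\,(\sqrt{\mathcal E}+P).$$

*Proof:* We use induction on $\dim V$, for all $M$ simultaneously. If $V=\{0\}$, then $\Lambda=P$. Let $V\ne\{0\}$ and put
$$G(z)=\max_{e\in E\cap V}|e^TF(z)|,\qquad\theta=\frac1{2l},\qquad\kappa=\frac1\theta\max_{e\in E}|e|_K .$$
Note that $|G(z)-G(z')|\le|z-z'|_K$.

Cut the chain into consecutive *windows*. A window that starts at $z$ ends as soon as it contains at least one step and its length is at least $\theta G(z)$. This gives complete windows $1,\dots,J$, possibly followed by one incomplete window. Let $\Lambda_j,P_j,\mathcal E_j$ refer to window $j$, and let $G_j$ be the value of $G$ at its first point.

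*Step 1: a single window.* We show that, for a constant $c_1>0$, every window satisfies
$$\Lambda_j\le c_1(\sqrt{\mathcal E_j}+P_j). \tag{4}$$
The last step of the window has length at most $\sqrt{\mathcal E_j}+P_j$. The earlier steps, if there are any, have total length less than $\theta G_j$. So we may assume that there are earlier steps and that $G_j>\sqrt{\mathcal E_j}$.

Let $z$ be the first point of the window, and put
$$E_0=\{e\in E\cap V\mid|e^TF(z)|\le2\theta G_j\},\qquad U=\operatorname{span}E_0 .$$
If $U=V$, each element of $E\cap V$ would be a sum of at most $l-1$ elements of $E_0$. This would give $G_j\le(l-1)G_j/l$, which is impossible. Hence $\dim U<\dim V$.

Let $(y,t)$ be a move among the earlier steps. Since $|y-z|_K<\theta G_j$, we have $|e^TF(y)|\ge\theta G_j$ for all $e\in(E\cap V)\setminus E_0$. Let $t'$ be the part of $t$ on $E_0$, and let $r''=r(t)-r(t')$. Then
$$|r''|_K\le\kappa\,\mathcal E(y,t)/G_j .$$
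The sum of these lengths over the earlier moves is at most $\kappa\mathcal E_j/G_j\le\kappa\sqrt{\mathcal E_j}$.

Replace each such move by the jump $r''$ followed by the move $(y,t')$. The earlier steps now form a $U$-chain, and their total length has not decreased. The jumps of this chain have total length at most $P_j+\kappa\sqrt{\mathcal E_j}$. Its energy is at most $2(1+\kappa^2)\mathcal E_j$, because $|r(t')|_K^2\le2|r(t)|_K^2+2|r''|_K^2$. Apply the induction hypothesis with $2(1+\kappa^2)M$ in place of $M$. As there are finitely many $U$, we obtain (4).

Inequality (4) takes care of the incomplete window. It remains to sum over the complete windows, for which $\Lambda_j\ge\theta G_j$.

*Step 2: the case where $d^Tv\ne0$ for some $v\in V\cap Z$.* Here $v^TF(z)=-d^Tv$ for all $z\in H$. Since $v$ is a fixed combination of elements of $E\cap V$, we have $G\ge G_*$ on $H$ for some $G_*>0$. By (4), each complete window satisfies either $\Lambda_j\le2c_1P_j$ or
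$$\theta G_*\Lambda_j\le\Lambda_j^2\le4c_1^2\mathcal E_j .$$
Summing and using $\mathcal E\le\sqrt M\sqrt{\mathcal E}$ gives the claim.

*Step 3: the case where $d$ is orthogonal to $V\cap Z$.* Let $\Pi$ be the orthogonal projector onto $V$, and put $A=\Pi K\Pi$ and $g(z)=\Pi F(z)$. Regularity gives $V\cap\ker A=V\cap Z$. For $z\in H$ the vector $g(z)\in V$ is orthogonal to this space, so it lies in the range of $A$. Using the pseudoinverse $A^\dagger$, define
$$h(z)=\tfrac12\,g(z)^TA^\dagger g(z).$$
This function may take either sign. For $v\in V$ we have $g(z+v)=g(z)+Av$, and therefore
$$h(z+v)-h(z)=W(z+v)-W(z).$$
In particular, a move lowers $h$ by at least $\sigma$ times its energy.

By equivalence of norms on $V$, $\|g(z)\|$ and $\|g(z)-g(z')\|$ are bounded by constant multiples of $G(z)$ and $|z-z'|_K$, respectively. At every point of a complete window $j$ we have $G\le(1+1/\theta)\Lambda_j$. So there is a constant $\beta>0$ such that, within this window, $|h|\le\beta^2\Lambda_j^2$ and a jump $r$ changes $h$ by at most $\beta\Lambda_j|r|_K$.

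Let $h_j$ and $h_{j+1}$ be the values of $h$ at the two ends of window $j$, and put $\psi_j=\operatorname{sgn}(h_j)\sqrt{|h_j|}$. We have shown that
$$h_j-h_{j+1}\ge\sigma\mathcal E_j-\beta\Lambda_jP_j,\qquad|\psi_j|,\,|\psi_{j+1}|\le\beta\Lambda_j. \tag{5}$$

Let $\eta=\min\{1/(2c_1),\ \sigma/(8\beta c_1^2)\}$. If $P_j<\eta\Lambda_j$, then (4) gives $\mathcal E_j\ge\Lambda_j^2/(4c_1^2)$, and (5) yields
$$\frac{\sigma\Lambda_j^2}{8c_1^2}\le h_j-h_{j+1}\le(\psi_j-\psi_{j+1})(|\psi_j|+|\psi_{j+1}|)\le2\beta\Lambda_j(\psi_j-\psi_{j+1}).$$
Thus $\Lambda_j\le c_2(\psi_j-\psi_{j+1})$ with $c_2=16\beta c_1^2/\sigma$. If instead $P_j\ge\eta\Lambda_j$, then (5) gives
$$\Lambda_j-c_2(\psi_j-\psi_{j+1})\le(1+2\beta c_2)\Lambda_j\le c_3P_j,\qquad c_3=(1+2\beta c_2)/\eta .$$
In both cases $\Lambda_j\le c_2(\psi_j-\psi_{j+1})+c_3P_j$. For $J\ge1$, summation gives
$$\sum_{j=1}^J\Lambda_j\le c_2\beta(\Lambda_1+\Lambda_J)+c_3P .$$
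Applying (4) to $\Lambda_1$ and $\Lambda_J$ completes the induction. ■

Lemma 3 does not control motion along $Z$, which arbitrary tie-breaking can produce. We handle it with Hoffman's bound, as is customary for singular Hessians [20]. Let $y(k)$ be the solution of the $k$-th subproblem nearest to $x(k)$. The algorithm need not choose this solution.

*Lemma 4:* There is a constant $c$ such that every iteration satisfies
$$\|y(k)-x(k)\|\le c\,\big(|x(k+1)-x(k)|_K+D_k\big).$$

*Proof:* Write $x=x(k)$, $x'=x(k+1)$ and $r=x'-x$. The polyhedron
$$\Gamma=\{y\in S\cap(x+H_{B(k)})\mid y-x'\in Z,\ d^T(y-x')=0\}$$
contains $x'$, and $W$ is constant on it. Its point nearest to $x$ has a proximal term no larger than that of $x'$, so this point also solves the subproblem. The matrices that define $\Gamma$ range over a finite set. Lemma 1 therefore gives a constant $c'$ with
$$\|y(k)-x\|\le\operatorname{dist}(x,\Gamma)\le c'(|r|_K+|d^Tr|).$$
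Finally, $d^Tr=D_k+u^TKr$ with $u=(x+x')/2\in S$, and $|u^TKr|\le lC|r|_K$. ■

*Theorem 1:* Let $K$ be regular. There is a constant $c_0$, depending only on Problem 1, such that every run satisfies
$$\sum_k|x(k+1)-x(k)|_K\le c_0,\qquad\sum_k\|y(k)-x(k)\|\le c_0 .$$

*Proof:* By Lemma 2, every finite initial segment of a run is an $H$-chain with $P=0$ and $\mathcal E\le\Delta/\sigma$. Lemma 3 bounds the first sum. Lemma 4 and $\sum_kD_k\le\Delta$ then bound the second. ■

The main result follows.

*Theorem 2:* Let $K$ be regular. For all $\tau>0$ and $\epsilon\in(0,C/2)$, every run has at most
$$c_0\max\{\mu/\tau,\ 1/\epsilon\}$$
active iterations. In particular, if every working set contains a $(\tau,\epsilon)$-violating pair, then Algorithm 1 stops at a $(\tau,\epsilon)$-optimal point after $O(1/\omega)$ iterations.

*Proof:* Let $i,j\in B(k)$ satisfy (1) at $x(k)$, and put $s=y(k)-x(k)$. If $\|s\|<\epsilon$, then (2) applies to $y(k)$ and gives
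$$0\le e_{ij}^TF(x(k))+e_{ij}^T(K+\rho_kI)s\le-\tau+\mu\|s\| .$$
Hence $\|s\|\ge\min\{\epsilon,\tau/\mu\}$ in every active iteration. Now apply Theorem 1. ■

Theorem 2 places no limit on the number of inactive iterations between two active ones. The next result also needs no bounded period.

*Theorem 3:* Let $K$ be regular. Consider an infinite run with $x(k+1)=y(k)$ for all $k$, as is automatic when the subproblems are strictly convex. Its Euclidean length is at most $c_0$, so it converges to some $x^*\in S$. If every pair of indices lies in infinitely many working sets, then $x^*$ is a KKT point.

*Proof:* The length bound is part of Theorem 1. Let $i\ne j$ satisfy $x_i^*<\overline x_i$ and $x^*_j>\underline x_j$. Then (2) applies with $y=x(k+1)$ for infinitely many $k$. Passing to the limit gives $F_i(x^*)\ge F_j(x^*)$. ■

For comparison, we record the standard estimate, which does not need regularity.

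*Proposition 2:* For every symmetric $K$, a run has at most $(2\Delta/\tau)\max\{\mu/\tau,1/\epsilon\}$ active iterations.

*Proof:* Let $i,j\in B(k)$ satisfy (1), and let $t=\min\{\epsilon,\tau/\mu\}$. The point $x(k)+te_{ij}$ is feasible for the subproblem. Comparing with it gives $D_k\ge t\tau-\mu t^2/2\ge t\tau/2$. ■

### C. Sharpness of the Bounds

We build the examples in a more flexible setting and then embed them in Problem 1.

A *model* consists of a quadratic function $f(y)$ and a starting point $y^0$. Each variable is either free or constrained in sign, and $y^0$ obeys these constraints. A *model iteration* solves a strictly convex subproblem in which $f$ is minimized over at most three variables with their sum fixed. It is *active* if its working set contains $i,j$ such that $\partial_if(y)\le\partial_jf(y)-\tau$ and $y+\epsilon e_{ij}$ obeys the sign constraints.

Every symmetric matrix $K$ is a kernel matrix: take the unit vectors as patterns and $p^TKp'$ as the kernel. This is a Mercer kernel if $K$ is positive definite.

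*Lemma 5:* Let $R>0$, and consider a model whose Hessian $A$ has a nonnegative diagonal. There is an instance of Problem 1 with the following property for all sufficiently small $\tau,\epsilon$. Any $N$ consecutive active model iterations that start at $y^0$ and stay within distance $R$ of it yield a run of at least $N$ iterations, all active, with $x(0)=0$, $q=3$ and $\bar\rho=0$. If $A$ is positive definite, then so is $K$.

*Proof:* Translate the free variables so that they start at $R+1$, and write $\nabla f(y)=Ay+b$. Give the label $-1$ to the nonpositive variables and $+1$ to the others. Let $d_y$ be the vector of these labels.

Add a partner $y_i'$ of opposite label for each $y_i$. Also add variables $z_1,z_2$ with label $+1$ and $z_1',z_2'$ with label $-1$. Define $K$ by
$$x^TKx=y^TAy+\|y'\|^2+\frac1\zeta\sum_{s=1}^2\big(2z_s\,b_s^Ty+\lambda_s(z_s^2+z_s'^2)\big),$$
where
$$b_{1,i}=2d_i-(A_{ii}+1)y_i^0-\sum_{j<i}A_{ij}y_j^0,\qquad b_2=b+d_y-b_1,$$
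$$\lambda_1=1,\qquad \lambda_2=1-b_2^Ty^0/(2\zeta).$$
Take $\zeta>0$ so large that $\lambda_2\ge1/2$. If $A$ is positive definite, its Schur complement in the $(y,z_1,z_2)$ block is $\operatorname{diag}(\lambda_1,\lambda_2)/\zeta-O(\zeta^{-2})$. So $K$ is then positive definite for large $\zeta$. Finally take $C>\max\{\zeta,\|y^0\|+R+1\}$.

Starting from $0$, use the following working sets.

1. The set $\{z_1,z_1'\}$. This gives $z_1=-z_1'=\zeta$.
2. The sets $\{y_i,y_i'\}$ with $y_i^0\ne0$, in increasing order of $i$. By the choice of $b_1$, these give $y_i=-y_i'=y_i^0$.
3. The set $\{z_2,z_2'\}$. By the choice of $\lambda_2$, this gives $z_2=-z_2'=\zeta$.

Each of these iterations is strictly convex and makes a fixed nonzero step, so it is active for small $\tau,\epsilon$. Afterwards $y=y^0$, and the gradient of $W$ with respect to $y$ is $Ay+b$. Within distance $R$ of $y^0$, every bound on $y$ other than the model's sign constraints is at least $1$ away. Hence, for $\epsilon\le1$, the active model iterations are active iterations of Algorithm 1. ■

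Our models consist of *reservoirs* joined by *pumps*. Reservoir $a$ owns a free variable $s_a$ and some pump variables. Its *content* $\xi_a$ is the sum of the variables it owns. The objective is
$$f=\varphi(\xi)+\sum_{\text{pumps}}\chi,$$
where $\varphi$ is quadratic. A pump from $a$ to $b$ has its own variables and is of one of two types.

- *Type I.* Reservoir $a$ owns $m\ge0$. Reservoir $b$ owns $n\le0$ and a free variable $v$. We set
$$\chi=\tfrac12\big(m^2+n^2+v^2+(m-n)v\big).$$
The pump is *at level $\delta>0$* if $(m,n,v)=(\delta,0,-2\delta)$.
- *Type II.* Reservoir $a$ owns $m\ge0$ and a free variable $w$. Reservoir $b$ owns free variables $u,v$. We set
$$\chi=\tfrac12\big(w^2+(m+w-u-v)^2+(2u-v)^2+(2v-u)^2\big).$$
The pump is *at level $\delta>0$* if $m=\delta$, $w=0$ and $\{u,v\}=\{\delta/3,2\delta/3\}$.

Both forms $\chi$ are positive definite. The *slope* of the pump is $\gamma=\partial_a\varphi-\partial_b\varphi$. We always install both types side by side. We operate type I if $\epsilon\le\tau$, and type II otherwise.

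*Lemma 6:* Suppose that $\varphi$ is convex in the direction of transfer from $a$ to $b$, and that the operated pump is at level $\delta$. There are two model iterations, together called a *stroke*, that transfer between $\delta$ and $2\delta$ units of content from $a$ to $b$, provided that $\gamma\ge\max\{\delta,\tau\}$ throughout the transfer. They leave the pump at a level $\delta'$. We may choose either to *hold* the level, $\delta'=\delta$, or to *reduce* it, to $\delta/4$ for type I and $\delta/2$ for type II. Both iterations are active if $\delta'\ge\omega$.

*Proof:* In each working set below, every nonzero direction with zero sum changes a pump variable, and it changes $\xi$ only along the direction of transfer. The subproblems are therefore strictly convex, and it suffices to check their KKT conditions. Let $f_i$ denote $\partial_if-\partial_b\varphi$, so that $f_{s_a}=\gamma$ and $f_{s_b}=0$.

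For type I,
$$f_m=\gamma+m+v/2,\qquad f_n=n-v/2,\qquad f_v=v+(m-n)/2 .$$
To hold the level, first use $\{s_b,m,n\}$. The solution has $(m,n,v)=(0,-\delta,-2\delta)$, since there $f_n=f_{s_b}=0\le f_m=\gamma-\delta$. To reduce it, first use $\{v,m,n\}$. The solution is $(0,-\delta/2,-\delta/2)$, since there $f_n=f_v=-\delta/4\le f_m$. Before either iteration $m=\delta\ge\epsilon$, and $f_m$ exceeds both $f_{s_b}$ and $f_v$ by at least $\gamma\ge\tau$. So the iteration is active.

Next use $\{s_a,m,n\}$. The solution has $(m,n,v)=(\delta',0,-2\delta')$, since there $f_m=f_{s_a}=\gamma\ge f_n=\delta'$. Before this iteration $n\le-\delta'$ and $f_n\le0$, so $(n,s_a)$ is a violating pair. The stroke transfers $2\delta$ when holding and $3\delta/2$ when reducing.

For type II, put $\pi=m+w-u-v$. Then
$$f_m=\gamma+\pi,\qquad f_w=\gamma+w+\pi,\qquad f_u=5u-4v-\pi .$$
By symmetry we may name the variables so that $u=\delta/3$ if we wish to hold, and $u=2\delta/3$ if we wish to reduce. First use $\{s_b,m,u\}$. The solution has $m=0$ and $u=v/2$, so that $u+v=\delta'$. Indeed, there $f_u=0\le f_m=\gamma-\delta'$. Before this iteration $f_u$ is $-\delta$ or $2\delta$, so the free variables $u$ and $s_b$ form a violating pair.

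Next use $\{s_a,m,w\}$. The solution has $m=\delta'$ and $w=0$, since there $f_m=f_w=\gamma$. Before this iteration $f_w=\gamma-\delta'$, so $(w,s_a)$ is a violating pair. The stroke transfers $\delta$. ■

*Theorem 4:* There are two fixed instances of Problem 1 and a constant $c>0$ such that the following hold for all sufficiently small $\tau$ and $\epsilon$. In both, $x(0)=0$, $q=3$, $\bar\rho=0$, and every working set contains a $(\tau,\epsilon)$-violating pair.

1. In the first, $K$ is positive definite and Algorithm 1 can take $c/\omega$ iterations or more.
2. In the second, $K$ is symmetric and Algorithm 1 can take $c/(\tau\omega)$ iterations or more.

*Proof:* Let $\tau,\epsilon\le1/8$, and start all pumps at level $1$. To *tune* a pump means to reduce its level as long as the new level is at least $\omega$. This is possible when $\gamma\ge1$. By the amounts found in the proof of Lemma 6, tuning transfers at most $2$ units in total. Afterwards the level lies in $[\omega,4\omega)$, and each holding stroke transfers less than $8\omega$.

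1) Take two reservoirs, $\varphi=\frac12(\xi_0^2+\xi_1^2)$, and pumps from $1$ to $0$. Start at $(\xi_0,\xi_1)=(0,9)$. The contents and the pump variables form a linear coordinate system, so the Hessian of $f$ is positive definite. The slope $\xi_1-\xi_0$ is at least $1$ until $4$ units have been transferred. After tuning we can therefore make $\lfloor1/(4\omega)\rfloor$ holding strokes. All iterations are active, and all variables stay in a fixed bounded set. Lemma 5 gives the instance.

2) Take reservoirs $0,1,2,3$, with pumps in both directions between $0$ and each of the others. Let
$$\varphi=-(\xi_1\xi_2+\xi_2\xi_3+\xi_3\xi_1),$$
which is the quadratic part of Powell's example [15]. It is affine along each transfer, and the Hessian of $f$ has a nonnegative diagonal. Start at $\xi=(0,-r_1,r_2,-r_3)$ with $(r_1,r_2,r_3)=(32,31,30)$.

The run consists of legs $k=4,5,\dots$. In leg $k$, the content $\xi_a$ with $a\in\{1,2,3\}$ and $a\equiv k\pmod3$ is pumped from $-(-1)^kr_{k-3}$ to a value $(-1)^kr_k$ specified below. The other two contents in $\varphi$ stay at $(-1)^kr_{k-2}$ and $-(-1)^kr_{k-1}$. The slope of the pump in use is therefore the constant
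$$\gamma=r_{k-2}-r_{k-1}.$$
Legs $4,\dots,9$ use the six operated pumps for the first time, and each of these legs begins by tuning its pump. All other strokes hold the level.

Let $g_k=1$ for $k\le8$ and $g_k=4\tau$ for $k\ge9$. End leg $k$ after the first stroke that gives $(-1)^k\xi_a\ge r_{k-1}-g_k-8\tau$. While all radii $r_j$ are at least $10$, this is a holding stroke and transfers less than $8\tau$. Hence
$$g_k\le r_{k-1}-r_k\le g_k+8\tau .$$
Inductively, $\gamma\ge1$ in legs $4,\dots,9$ and $\gamma\ge4\tau$ afterwards. So Lemma 6 applies throughout, and all iterations are active.

We have $r_8\ge20$, and each later leg lowers the radius by at most $12\tau$. Thus we can perform $\lfloor10/(12\tau)\rfloor\ge1/(2\tau)$ further legs with all radii at least $10$. Each of them transfers at least $20$ units and so takes at least $5/\omega$ iterations. The contents and the pump variables stay in a fixed bounded set, and hence so do the $s_a$. Lemma 5 completes the proof. ■

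*Remark 1:* Part 1 shows that the order in Theorem 2 is optimal jointly in $\tau$ and $\epsilon$. Part 2 shows the same for Proposition 2, so regularity cannot be dropped from Theorem 2. The kernel $p^TKp'$ is analytic, so "almost every" in Proposition 1 cannot be replaced by "every."

## V. Application to Existing Learning Algorithms

As in [6], the methods below are taken with the tolerance $\epsilon$ in both the stopping test and the selection rule. We assume that $K$ is regular.

### A. Generalized SMO Algorithm

This method [4] selects any violating pair $(i,j)$. Let $a_{ij}=e_{ij}^TKe_{ij}$. The treatment of indefinite kernels in [11] amounts to taking $\rho_k=0$ if $a_{ij}>0$, and $\rho_k=(a_0-a_{ij})/2$ otherwise, where $a_0>0$ is fixed. This is a case of Algorithm 1 with strictly convex subproblems. By Theorem 2 it stops after $O(1/\omega)$ iterations. By Proposition 1, this covers the sigmoid kernel with any parameters on almost every training set.

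### B. SVM$^{\rm light}$

The SVM$^{\rm light}$ rule selects a $(\tau,\epsilon)$-violating pair whenever one exists [6, Section V-B]. Theorem 2 therefore gives $O(1/\omega)$ iterations for every Mercer kernel, including singular kernel matrices and repeated samples. The bound persists if the other $q-2$ indices are chosen arbitrarily, for instance from the cache. It also holds for indefinite regular matrices when a proximal term as in [12] makes the subproblems convex.

### C. Delayed Selection

Suppose, as in [6, Theorem 4], that for each $k$ one of $B(k),\dots,B(k+T-1)$ contains a pair $(i,j)$ that is violating at $x(k)$. Suppose also that nearest solutions are used. Let $\ell$ be the Euclidean length of these $T$ iterations. If $\ell<\epsilon$, then (2), applied just after the pair is selected, gives $0\le-\tau+\mu\ell$. Hence $\ell\ge\min\{\epsilon,\tau/\mu\}$. By Theorem 1, the method stops after $O(T/\omega)$ iterations.

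## VI. Concluding Remarks

We have determined the worst-case cost of decomposition methods whose working sets are only required to contain a $(\tau,\epsilon)$-violating pair. For every $q\ge3$ it is of order $1/\min\{\tau,\epsilon\}$ for regular kernel matrices, and of order $1/(\tau\min\{\tau,\epsilon\})$ for general symmetric ones. The faster order requires only a rank condition, which Mercer kernels always satisfy and analytic kernels satisfy on almost every training set.

Two questions remain open. First, the constant $c_0$ comes from an induction on the dimension, and we have not bounded it polynomially in $l$. Second, Theorem 2 does not cover nonconvex subproblems solved globally without a proximal term, although the proof of Proposition 2 applies to them unchanged.

## References

[1] J. C. Platt, "Fast training of support vector machines using sequential minimal optimization," in *Advances in Kernel Methods*. MIT Press, 1999.

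[2] T. Joachims, "Making large-scale support vector machine learning practical," in *Advances in Kernel Methods*. MIT Press, 1999.

[3] H.-T. Lin and C.-J. Lin, "A study on sigmoid kernels for SVM and the training of non-PSD kernels by SMO-type methods," Tech. Rep., National Taiwan University, 2003.

[4] S. S. Keerthi and E. G. Gilbert, "Convergence of a generalized SMO algorithm for SVM classifier design," *Machine Learning*, vol. 46, pp. 351–360, 2002.

[5] N. Takahashi and T. Nishi, "Rigorous proof of termination of SMO algorithm for support vector machines," *IEEE Trans. Neural Networks*, vol. 16, pp. 774–776, 2005.

[6] N. Takahashi and T. Nishi, "Global convergence of decomposition learning methods for support vector machines," *IEEE Trans. Neural Networks*, vol. 17, pp. 1362–1369, 2006.

[7] A. Bordes, S. Ertekin, J. Weston, and L. Bottou, "Fast kernel classifiers with online and active learning," *J. Mach. Learn. Res.*, vol. 6, pp. 1579–1619, 2005.

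[8] D. Hush, P. Kelly, C. Scovel, and I. Steinwart, "QP algorithms with guaranteed accuracy and run time for support vector machines," *J. Mach. Learn. Res.*, vol. 7, pp. 733–769, 2006.

[9] N. List and H. U. Simon, "General polynomial time decomposition algorithms," *J. Mach. Learn. Res.*, vol. 8, pp. 303–321, 2007.

[10] N. List and H. U. Simon, "SVM-optimization and steepest-descent line search," in *Proc. Conf. Learning Theory*, 2009.

[11] P.-H. Chen, R.-E. Fan, and C.-J. Lin, "A study on SMO-type decomposition methods for support vector machines," *IEEE Trans. Neural Networks*, vol. 17, pp. 893–908, 2006.

[12] L. Palagi and M. Sciandrone, "On the convergence of a modified version of the SVM$^{\rm light}$ algorithm," *Optim. Methods Softw.*, vol. 20, 2005.

[13] Y. Xu and W. Yin, "A globally convergent algorithm for nonconvex optimization based on block coordinate update," *J. Sci. Comput.*, vol. 72, pp. 700–734, 2017.

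[14] "Randomized block and parallel proximal linearization without mandatory sweeps," arXiv:2612.27491, 2026.

[15] M. J. D. Powell, "On search directions for minimization algorithms," *Math. Program.*, vol. 4, pp. 193–201, 1973.

[16] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularization, absolute convergence, and statistics of displacements," arXiv:1901.07516.

[17] H. H. Bauschke and T. T. Tung, "The Güntürk-Thao theorem revisited: Polyhedral cones and limiting examples," arXiv:2601.07002, 2026.

[18] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.

[19] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*. Univ. North Carolina Press, 1969, pp. 104–127.

[20] Z.-Q. Luo and P. Tseng, "On the convergence of the coordinate descent method for convex differentiable minimization," *J. Optim. Theory Appl.*, vol. 72, pp. 7–35, 1992.
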